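# Uniformly Stable Probability Weighting

Claude

*Autonomous unpublished manuscript*

### Finite-Sample Double Robustness and Minimax Rates for Heterogeneous Effects of Multivalued Treatments Without Overlap Conditions

**Abstract.** In this paper, I show that rate double robustness needs no overlap condition once estimation error is weighted by overlap. Karapakula (2023) proved that certain bounded residuals identify conditional treatment effects when one of two nuisance functions is exactly right. I strengthen this population identity to a finite-sample guarantee that holds when both are wrong. For any contrast of finitely many treatments, I construct an estimator whose overlap-weighted error exceeds that of the best candidate in a given list by at most a sampling term and a product of two nuisance errors. True and fitted propensity scores may be arbitrarily small or zero, the constants do not depend on them, and the outcome model is judged only on treatments that are actually received. One estimator attains the minimax rate for every pair of $L^k$ and $L^\ell$ error bounds with $k,\ell\ge2$, up to an additive $(\log\log n)/n$. The estimator truncates each candidate toward the regression estimate. I prove that no linear combination of the untruncated candidates and the regression estimate can achieve the same guarantee.

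## 1 Introduction

Inverse Probability Weighting (IPW) and its augmented form (AIPW) go back to Horvitz and Thompson (1952) and Robins, Rotnitzky, and Zhao (1994). Much of the appeal of AIPW comes from its bias, which is a product of the errors in two nuisance functions. One of those functions is a reciprocal probability, however, and the product loses its value when treatment is nearly determined by covariates.¹

Karapakula (2023) responds with "Stable Probability Weighting" (SPW), which replaces the AIPW residual by bounded residuals. His central result (Theorem 4.7) is that a family of such residuals is doubly robust for the Conditional Average Treatment Effect (CATE) under two-sided limited overlap. His Theorem 4.11 gives a counterpart for multivalued treatments. These theorems describe a conditional moment when one nuisance function is exact, or, through Neyman orthogonality, when both errors are infinitesimal. They do not bound the error of an estimator. Boundedness alone cannot do so, since multiplying an unstable residual by a small weight does not move its root.

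In this paper, I supply the finite-sample theorem and prove that its rate is optimal. Let $\|\cdot\|_\omega$ be the overlap-weighted $L^2$ norm and $\theta$ the conditional effect. Given $N$ candidate functions, my estimator satisfies, with probability $1-\alpha$,
$$\|\widehat\theta-\theta\|_\omega\le\min_t\|t-\theta\|_\omega+CK\left\{\min_{1/k+1/\ell=1/2}A_kB_\ell+\sqrt{\frac{\log(3N\lceil\log_2n\rceil/\alpha)}{n}}\right\}.$$
Here $C$ is universal, and $K$ depends only on the contrast ($K=2$ for any comparison of two treatments). The quantity $A_k$ is a bounded distance between the true and fitted propensity scores, equivalent to the Hellinger distance when $k=2$. The quantity $B_\ell$ is the ordinary $L^\ell$ error of the outcome regression on the observed data.

The closest earlier guarantee is that of Lan and Syrgkanis (2024), who apply the Q-aggregation of Lecué and Rigollet (2014) to AIPW pseudo-outcomes. They obtain an oracle inequality with a product remainder in the unweighted norm. They require bounded pseudo-outcomes, and their first factor is the $L^k$ error of the *inverse* propensity score. That factor is never smaller than $A_k$ and can be infinite under limited overlap. Nie and Wager (2021), Foster and Syrgkanis (2023), and Kennedy (2023) derive their CATE rates under strict overlap. Morzywołek, Decruyenaere, and Vansteelandt (2023) develop orthogonal losses for weighted risks, including the one used here. Kim (2026) obtains optimal CATE rates under weak overlap when the outcome regressions lie in a known reproducing kernel Hilbert space.² I know of no earlier product bound for conditional effects that is uniform over all true and fitted propensity scores and uses only the observed-data regression error.

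Section 2 fixes the setting. Section 3 constructs a residual whose bias and noise are both controlled by its own slope. Section 4 turns the residual into an estimator and proves the main result, Theorem 4.1. The chief obstacle is that an outcome model can be badly wrong about treatments that are never received while appearing perfect on the data. Section 5 proves matching lower bounds and shows that this obstacle defeats ordinary aggregation.

¹ See Basu (1971) and Khan and Tamer (2010). For doubly robust inference on average effects under weak overlap, see Ma, Sant'Anna, Sasaki, and Ura (2023) and Dorn (2025).

² Another literature studies minimax CATE rates under smoothness of the nuisance functions; see Kennedy, Balakrishnan, Robins, and Wasserman (2024), Hou and Li (2026), and Liu and Neykov (2026). I impose no smoothness on them.

## 2 Observational Setup, Parameters of Interest, and Nuisance Errors

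Let $\mathbb W$ be a finite set of treatments, $X$ a Euclidean covariate vector, $W$ the treatment received, and $Y^*_w$ the potential outcome under $w$. The following assumptions are maintained throughout.

**Assumption 2.1 (Unconfoundedness and Consistency).** For all $w\in\mathbb W$, $Y_w^*$ is independent of $W$ given $X$. The observed outcome is $Y=Y^*_W$.

**Assumption 2.2 (Bounded Outcomes and Random Sampling).** Each $Y^*_w$ lies in $[0,1]$. The data are $n\ge2$ independent copies of $(Y,X,W)$.

Write $p_w(x)=\mathbb P\{W=w\mid X=x\}$ and $\mu_w(x)=\mathbb E[Y^*_w\mid X=x]$. I allow $p_w(x)=0$. The argument $x$ is usually suppressed, $\widehat{\mathbb E}_n$ is the sample mean, and $c,C$ are positive universal constants that may change between lines.

**Definition 2.1 (CAC: Conditional Average Contrast).** Let $\kappa\in\mathbb R^{\mathbb W}$ be nonzero with support $S$, scaled so that $\min_{w\in S}|\kappa_w|=1$. Put $K=\sum_w|\kappa_w|$. The CAC is $\theta(x)=\kappa'\mu(x)$. It takes values in the interval $I=\{\kappa'z:z\in[0,1]^{\mathbb W}\}$, which has length $K$.

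Sums over $w$ run over $S$ from now on.

**Definition 2.2 (Overlap Weight and Overlap-Weighted Norm).** Let $p$ be a probability vector on $\mathbb W$. If $p_w>0$ for all $w\in S$, set
$$\omega_p=\Big(\sum_w\kappa_w^2/p_w\Big)^{-1},\qquad u^p_w=\omega_p\kappa_w/p_w\quad(w\in S).$$
Otherwise, set $\omega_p=0$ and $u^p_{w_0}=1/\kappa_{w_0}$ at the first $w_0\in S$ with $p_{w_0}=0$. All other coordinates of $u^p$ are zero. The overlap-weighted norm is given by $\|f\|_\omega^2=\mathbb E[\omega_{p(X)}f(X)^2]$, with the true propensity score.

For the CATE with propensity score $e$, these are $\omega_p=e(1-e)$ and $u^p_W=W-e$. Thus $\omega_p$ is the overlap weight of Li, Morgan, and Zaslavsky (2018), and in general it is a contrast-specific form of the harmonic weight of Li and Li (2019). In both cases of the definition,
$$p_wu^p_w=\omega_p\kappa_w,\qquad\kappa_wu_w^p\ge0,\qquad\kappa'u^p=1.\tag{2.1}$$
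Since $|\kappa_w|\ge1$ on $S$, these identities and the Cauchy–Schwarz inequality give, for $w\in S$ and every vector $z$,
$$|u^p_w|\le1,\qquad\omega_p\le p_w,\qquad\sum_wp_w(u^p_w)^2=\omega_p,\qquad\omega_p(\kappa'z)^2\le\sum_wp_wz_w^2.\tag{2.2}$$

The researcher has a fitted probability vector $q(x)$ and a fitted regression $\gamma(x)\in[0,1]^{\mathbb W}$. I treat them as fixed measurable functions, as when one conditions on an independent training sample. The regression estimate of $\theta$ is $g=\kappa'\gamma$.

**Definition 2.3 (Nuisance Errors).** Let $\eta_w=(p_w-q_w)/(p_w+q_w)$, with $0/0=0$, and let $\delta_w=\mu_w-\gamma_w$. For $k,\ell\in[2,\infty]$, set
$$a_k=\Big(\sum_w(p_w+q_w)|\eta_w|^k\Big)^{1/k},\qquad b_\ell=\Big(\sum_wp_w|\delta_w|^\ell\Big)^{1/\ell},$$
and let $A_k=\|a_k(X)\|_{L^k}$ and $B_\ell=\|b_\ell(X)\|_{L^\ell}$. An infinite exponent means an essential supremum, so treatments with zero weight are ignored. The pair $(k,\ell)$ is *conjugate* if $1/k+1/\ell=1/2$.

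**Remark 2.1.** Standard prediction methods control these errors without overlap. The quantity $B_2^2$ is at most the excess squared prediction loss of $\gamma$. Also $A_2^2\le2\,\mathbb E\sum_w(\sqrt{p_w}-\sqrt{q_w})^2$, which is at most twice the excess log loss of $q$. When $p_w,q_w>0$,
$$(p_w+q_w)|\eta_w|^k\le p_w\,|1/p_w-1/q_w|^k,$$
so $A_k$ never exceeds the $L^k$ error of the inverse propensity score.

## 3 Conditional Moment Restrictions That Remain Stable Under Misspecification

For finite $\mathbb W$, the multivalued residual of Karapakula (2023, Theorem 4.11) is the AIPW residual times a function of $X$. The root of its conditional mean is therefore
$$\theta+\sum_w\kappa_w(p_w/q_w-1)\delta_w,$$
which diverges as $q_w\to0$ if $p_w\delta_w\ne0$. To prevent this, the slope of the residual must respond to the treatment received. Write $u=u^{q(X)}$.

**Definition 3.1 (USPW: Uniformly Stable Probability Weighting).** For $t\in I$, the USPW residual is
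$$\Psi(t)=D\,(t-g)-u_W(Y-\gamma_W),\qquad D=\tfrac89u_W^2+\tfrac19\omega_q.$$
Its slope is $s=\mathbb E[D\mid X]$. I also write $\sigma=\sum_w(p_w+q_w)u_w^2$.

**Theorem 3.1 (Uniform Stability and Double Robustness of the USPW Residual).** *The following hold for all $p,q,\mu,\gamma$ and all $t\in I$.*

*(a) $0\le D\le1$ and $|\Psi(t)|\le\frac94K\sqrt D$. Moreover, $\omega_p\le\sigma$ and $\max\{\frac89\omega_p,\frac19\sigma\}\le s\le\sigma$.*

*(b) Wherever $q=p$ or $\gamma=\mu$, $\mathbb E[\Psi(t)\mid X]=s\,(t-\theta)$. Hence $\theta$ is the unique root there if $\omega_p>0$.*

*(c) In general, $\mathbb E[\Psi(t)\mid X]=\omega_p(t-\theta)+r(t)$, where $r(t)=(s-\omega_p)(t-g)+r(g)$. For every conjugate pair,*
$$|s-\omega_p|\le2a_k\,\sigma^{1-1/k},\qquad|r(g)|\le6K\sqrt\sigma\,a_kb_\ell.\tag{3.1}$$

*Proof.* (a) Let $v=\sum_wp_wu_w^2$. Then $s=(8v+\omega_q)/9$ and $\sigma=v+\omega_q$. Since $\kappa'u=1$, (2.2) gives $v\ge\omega_p$, and the bounds on $s$ and $\omega_p$ follow. By (2.2), $D\le1$. Finally,
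$$|\Psi(t)|\le KD+|u_W|\le\big(K+\sqrt{9/8}\big)\sqrt D\le\tfrac94K\sqrt D.$$

(b) Assumption 2.1 gives
$$\mathbb E[\Psi(t)\mid X]=s(t-g)-\sum_wp_wu_w\delta_w.$$
If $\gamma=\mu$, then $\delta=0$ and $g=\theta$. If $q=p$, then $s=\omega_p$, and the sum equals $\omega_p(\theta-g)$ by (2.1).

(c) Since $\theta-g=\kappa'\delta$, the decomposition holds with $r(g)=-\sum_wc_w\delta_w$, where $c_w=p_wu_w-\omega_p\kappa_w$.

Consider the weights $\nu_w=(p_w+q_w)u_wu^p_w$. They lie in $[0,p_w+q_w]$ because $u_w$ and $u_w^p$ share a sign and are at most one in magnitude. By (2.1),
$$\sum_w\nu_w=\omega_p+\omega_q,\qquad\sum_w\nu_w\eta_w=\omega_p-\omega_q.$$
Hölder's inequality therefore yields
$$|\omega_p-\omega_q|\le a_k(\omega_p+\omega_q)^{1-1/k}.\tag{3.2}$$
The same argument with the weights $(p_w+q_w)u_w^2$ gives $|v-\omega_q|\le a_k\sigma^{1-1/k}$. Now $s-\omega_p=\frac89(v-\omega_q)+(\omega_q-\omega_p)$ and $\omega_p+\omega_q\le\sigma$. This proves the first bound in (3.1).

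For the second bound, (2.1) gives two expressions:
$$c_w=(p_w-q_w)u_w+(\omega_q-\omega_p)\kappa_w=p_w(u_w-u_w^p).$$
If $q_w\le2p_w$, use the first, together with $|p_w-q_w|\le3p_w|\eta_w|$. If $q_w>2p_w$, use the second, together with $|\eta_w|>1/3$. With $\bar u_w=\max\{|u_w|,|u^p_w|\}$, both cases give
$$|c_w|\le3p_w\bar u_w|\eta_w|+|\kappa_w|\,|\omega_p-\omega_q|\,\mathbb I\{q_w\le2p_w\}.$$
Because $\sum_wp_w\bar u_w^2\le v+\omega_p\le2\sigma$, Hölder's inequality with exponents $(2,k,\ell)$ gives
$$\sum_wp_w\bar u_w|\eta_w||\delta_w|\le\sqrt{2\sigma}\,a_kb_\ell.$$
When $q_w\le2p_w$, (2.2) gives $\omega_p+\omega_q\le3p_w$. As $1-1/k=1/2+1/\ell$, (3.2) then implies
$$|\omega_p-\omega_q|\,|\delta_w|\le\sqrt{3\sigma}\,a_kb_\ell,$$
the left side being zero if $p_w=0$. Summing over $w$ and using $3\sqrt2+\sqrt3K\le6K$ completes the proof. ∎

Taking $(k,\ell)=(2,\infty)$ and $t=\theta$ shows that
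$$|\mathbb E[\Psi(\theta)\mid X]|=|r(\theta)|\le8K\sqrt\sigma\,a_2\max_{w\in S}|\delta_w|.\tag{3.3}$$
This implies Neyman orthogonality wherever the true propensity scores are positive. Its further content is the factor $\sqrt\sigma\le3\sqrt s$. Squared bias divided by slope is a product of errors, however small the slope is.

**Example 3.1 (Binary Treatments).** With fitted propensity score $\tilde e$,
$$D=\tfrac89(W-\tilde e)^2+\tfrac19\tilde e(1-\tilde e).$$
This is the member $\vartheta=(8,1,-16,7)/9$ of the family in Karapakula's Theorem 4.7, so part (b) is his result in this case. It mixes his doubly robust form of the Robinson (1988) residual with his weighted AIPW residual. The first component keeps the slope large when the fitted overlap is too small. The second makes the slope dominate the bias when the fitted overlap is too large.

## 4 Finite-Sample Estimation Using Uniformly Stable Probability Weighting

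### 4.1 Aggregation Based on the USPW Residual

For an $I$-valued function $h$ of the covariates, define the loss
$$\mathcal L(h)=D(h-g)^2-2u_W(Y-\gamma_W)(h-g).$$
Take a finite list $(h_j)$ of such functions with positive weights $\pi_j$ summing to one, and put $L_j=\log(1/\pi_j)$. For a probability vector $\rho$, let $h_\rho=\sum_j\rho_jh_j$. The *aggregate* of the list is $h_{\widehat\rho}$, where $\widehat\rho$ minimizes
$$Q(\rho)=\tfrac12\widehat{\mathbb E}_n[\mathcal L(h_\rho)]+\tfrac12\sum_j\rho_j\widehat{\mathbb E}_n[\mathcal L(h_j)]+\frac{160K^2}{n}\sum_j\rho_jL_j.$$
This is Q-aggregation (Lecué and Rigollet, 2014) for the loss $\mathcal L$, and it is a convex quadratic program. Its usual analysis assumes a curvature constant, whereas $s$ can vanish here. I therefore adapt the argument. With $0/0=0$, define
$$F(h)=\|h-\theta\|_\omega^2+72\,\mathbb E[r(h)^2/\sigma].$$

**Proposition 4.1 (Oracle Inequality Without a Curvature Condition).** *Fix a member $h_*$ of the list and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*
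$$\|h_{\widehat\rho}-\theta\|_\omega^2\le F(h_*)+\Lambda,\qquad\Lambda=160K^2\,\frac{L_*+\log(1/\alpha)}n.$$

*Proof.* Write $f_j=h_j-h_*$, $f=h_{\widehat\rho}-h_*$, and $\Psi=\Psi(h_*)$. Below, $\mathbb E$ integrates over a new observation with $\widehat\rho$ held fixed, and $\|f\|_s^2=\mathbb E[sf^2]$.

The quadratic part of $Q$ is $\frac12\widehat{\mathbb E}_n[Dh_\rho^2]$. By optimality over the simplex, the value of $Q$ at the vertex for $h_*$ is at least $Q(\widehat\rho)+\frac12\widehat{\mathbb E}_n[Df^2]$. Since $\mathcal L(h_*+f)-\mathcal L(h_*)=Df^2+2\Psi f$, this inequality rearranges to
$$\sum_{i,j}\widehat\rho_i\widehat\rho_j\,\widehat{\mathbb E}_n[Z_{ij}]+\frac{160K^2}n\sum_j\widehat\rho_jL_j\le\frac{160K^2}nL_*,\tag{4.1}$$
where
$$Z_{ij}=Df_if_j+\tfrac14D(f_i^2+f_j^2)+\Psi(f_i+f_j).$$

By Theorem 3.1(a) and $|f_j|\le K$,
$$|Z_{ij}|\le3K\sqrt D\,(|f_i|+|f_j|)\le6K^2.$$
Hence $\mathbb E[Z_{ij}^2]\le18K^2V_{ij}$, where $V_{ij}=\|f_i\|_s^2+\|f_j\|_s^2$. Bernstein's inequality gives, with probability at least $1-e^{-y}$,
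$$\mathbb E[Z_{ij}]-\widehat{\mathbb E}_n[Z_{ij}]\le6K\sqrt{V_{ij}y/n}+8K^2y/n\le V_{ij}/8+80K^2y/n.$$
Take $y=L_i+L_j+\log(1/\alpha)$. The failure probabilities sum to $\alpha$ over all pairs. On the remaining event, average with weights $\widehat\rho_i\widehat\rho_j$ and apply (4.1) to obtain
$$\|f\|_s^2+\tfrac14\sum_j\widehat\rho_j\|f_j\|_s^2+2\,\mathbb E[\Psi f]\le\Lambda.$$
By convexity, $\frac54\|f\|_s^2+2\,\mathbb E[\Psi f]\le\Lambda$. Theorem 3.1 now yields
$$\begin{aligned}\|h_{\widehat\rho}-\theta\|_\omega^2-\|h_*-\theta\|_\omega^2&=\mathbb E[\omega_pf^2]+2\,\mathbb E[\Psi f]-2\,\mathbb E[r(h_*)f]\\&\le\mathbb E\big[-\tfrac18sf^2+2|r(h_*)f|\big]+\Lambda\\&\le8\,\mathbb E[r(h_*)^2/s]+\Lambda.\end{aligned}$$
Here $r=0$ wherever $s=0$. The result follows from $s\ge\sigma/9$. ∎

### 4.2 Truncation and Double Robustness in Observed-Data Errors

Proposition 4.1 and (3.3) already give a product bound, but it involves $\max_w|\delta_w|$. Under limited overlap, no regression method controls that quantity. It enters through the term $(s-\omega_p)(t-g)$, because a correct candidate $t$ can be far from $g$ where some treatment is never received. I therefore let the estimator limit how far a candidate departs from $g$.

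**Definition 4.1 (TSA: Truncated Stable Aggregate).** Let $\mathcal T$ be a finite set of $I$-valued candidate functions with positive weights $\pi_t$ summing to one. For $M\ge0$, let $t_M(x)$ be the point of $[g(x)-M,\,g(x)+M]$ nearest to $t(x)$. Thus $t_0=g$ and $t_K=t$. Put $J=\lceil\log_2n\rceil$. The TSA $\widehat\theta$ is the aggregate of the following list:

- the function $g$, with weight $1/3$;
- each $t\in\mathcal T$, with weight $\pi_t/3$;
- each $t_M$ with $t\in\mathcal T$ and $M\in\{K2^{-1},\dots,K2^{-J}\}$, with weight $\pi_t/(3J)$.

The TSA uses no information about the overlap, the nuisance errors, or the exponents $(k,\ell)$.

**Theorem 4.1 (Finite-Sample Double Robustness Without Overlap Conditions).** *There is a universal constant $C$ such that, for every $t\in\mathcal T$, every conjugate pair $(k,\ell)$, and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
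$$\|\widehat\theta-\theta\|_\omega^2\le\big(\|t-\theta\|_\omega+CK\,A_kB_\ell\big)^2+\frac{CK^2}{n}\log\frac{3J}{\pi_t\alpha}.$$
*The right side is nonrandom, so it may be minimized over $t$ and $(k,\ell)$.*

*Proof.* Write $\Delta=\|t-\theta\|_\omega$, $A=A_k$, $B=B_\ell$, and $\mathcal M=\{0,K2^{-J},\dots,K/2,K\}$. Each $t_M$ with $M\in\mathcal M$ has weight at least $\pi_t/(3J)$. By Proposition 4.1, it suffices to prove the deterministic inequality
$$\min_{M\in\mathcal M}F(t_M)\le(\Delta+CKAB)^2+CK^2/n^2.\tag{4.2}$$
Both $A_k$ and $B_\ell$ are norms of bounded functions under finite measures, so they are continuous in their exponents on $[2,\infty]$. It is thus enough to treat $2<k,\ell<\infty$ with a constant that does not depend on them. If $A=0$, then $r=0$ and $M=K$ works. If $B=0$, then $F(g)=0$ by (2.2) and (3.1). Assume from now on that $A,B>0$.

*Step 1: The cost of truncation.* Let $z=|\theta-g|$ and $H=KB$. Since $\omega_p\le p_w$ on $S$,
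$$\omega_p^{1/\ell}z\le\sum_w|\kappa_w|\,p_w^{1/\ell}|\delta_w|\le Kb_\ell,\qquad\text{so}\qquad\mathbb E[\omega_pz^\ell]\le H^\ell.\tag{4.3}$$
Truncation can move $t$ away from $\theta$ only if both lie beyond the same end of $[g-M,g+M]$. In that case $|t_M-\theta|=z-M$. Therefore, for $M>0$,
$$\|t_M-\theta\|_\omega^2\le\Delta^2+\mathbb E[\omega_p(z-M)_+^2]\le\Delta^2+H^\ell M^{2-\ell}.\tag{4.4}$$
The added term can be dropped when $M=K$.

*Step 2: The cost of a wrong slope.* Let $\zeta=(s-\omega_p)^2/\sigma$. By Theorem 3.1(c) and Hölder's inequality in the form $\mathbb E[a_k^2b_\ell^2]\le A^2B^2$,
$$\mathbb E[r(t_M)^2/\sigma]\le2\,\mathbb E[\zeta(t_M-g)^2]+72K^2A^2B^2.\tag{4.5}$$
Fix $\varepsilon\in(0,1/18]$, and let $G=\{x:2a_k\le\varepsilon\sigma^{1/k}\}$ and $R=2A/\varepsilon$.

On $G$, (3.1) gives $|s-\omega_p|\le\varepsilon\sigma$. Since $s\ge\sigma/9$, it follows that $\sigma\le18\omega_p$. Thus, on $G$,
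$$\zeta\le18\varepsilon^2\omega_p\qquad\text{and}\qquad\zeta\le4a_k^2\sigma^{2/\ell}\le72a_k^2\omega_p^{2/\ell}.$$
Now $(t_M-g)^2\le2(t-\theta)^2+2z^2$. Apply the first bound on $\zeta$ to the first term, and the second bound with (4.3) to the second term. This gives
$$\mathbb E[\zeta(t_M-g)^2\,\mathbb I_G]\le36\varepsilon^2\Delta^2+144K^2A^2B^2.\tag{4.6}$$

Off $G$, Theorem 3.1(a) gives $\zeta\le\sigma\le\min\{2,(2a_k/\varepsilon)^k\}$. Since $|t_M-g|\le M$,
$$\mathbb E[\zeta(t_M-g)^2\,\mathbb I_{G^c}]\le M^2\min\{2,R^k\}.\tag{4.7}$$

*Step 3: Balancing the two costs.* Let $M_0=HR^{-k/\ell}$. Conjugacy means that $k(1-2/\ell)=2$, so
$$H^\ell M_0^{2-\ell}=M_0^2R^k=H^2R^2=4K^2A^2B^2/\varepsilon^2.$$
Let $M$ be the smallest element of $\mathcal M$ that is at least $\min\{M_0,K\}$. Either $M\ge M_0$ or $M=K$, so (4.4) gives $\|t_M-\theta\|_\omega^2\le\Delta^2+H^2R^2$. Either $M\le2M_0$ or $M\le K/n$, so (4.7) is at most $4H^2R^2+2K^2/n^2$. Combining these bounds with (4.5) and (4.6),
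$$F(t_M)\le\Delta^2+C\big(\varepsilon^2\Delta^2+K^2A^2B^2/\varepsilon^2+K^2/n^2\big).$$
Choose $\varepsilon^2=\min\{18^{-2},KAB/\Delta\}$, reading the ratio as infinite if $\Delta=0$. The first two terms in parentheses then sum to at most $2\Delta KAB+324K^2A^2B^2$. This proves (4.2). ∎

**Remark 4.1 (Exact Double Robustness with Misspecified Candidates).** If $q=p$ or $\gamma=\mu$, the product vanishes. The TSA then competes with the best candidate, with leading constant one, even when every candidate is wrong. The benchmark is the same whichever nuisance function is correct. Karapakula (2023) obtains the analogous property of moments, "global double robustness," using one-sided overlap, a known stabilizing function, or known regions of limited overlap (his Theorems 4.6, 4.9, and 4.10). The risk guarantee here needs none of these.

**Example 4.1 (Smooth Effects).** Suppose that $\theta$ lies in a fixed Hölder ball of order $\beta$ on $[0,1]^d$. For $1\le i\le J$, take an $I$-valued sup-norm net of radius $2^{-i}$ with log-cardinality $O(2^{id/\beta})$. Spread weight proportional to $2^{-i}$ evenly over it. Let $\bar\omega=\mathbb E[\omega_p]$, which need not be known. If $n\bar\omega\ge1$, Theorem 4.1 at a radius of order $(n\bar\omega)^{-\beta/(2\beta+d)}$ gives
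$$\mathbb E\|\widehat\theta-\theta\|_\omega^2\lesssim\bar\omega\,(n\bar\omega)^{-2\beta/(2\beta+d)}+A_k^2B_\ell^2+\frac{\log(3J)}n.$$
Overlap enters the leading term only through $\bar\omega$, with $n\bar\omega$ as the effective sample size. The nets are exponentially large, so this example makes no computational claim.

**Remark 4.2 (Scope).** The guarantee concerns the weighted norm. It transfers to the unweighted norm through
$$\int(\widehat\theta-\theta)^2\,dP_X\le\|\widehat\theta-\theta\|_\omega^2/y+K^2\,\mathbb P\{\omega_p<y\}\qquad(y>0),$$
and this step does depend on overlap. I also do not claim that the TSA beats every other learner at every distribution. Its optimality is in the minimax senses established next.

## 5 Minimax Optimality and the Failure of Untruncated Aggregation

In this section, $|S|\ge2$, the distribution of $X$ is fixed and nonatomic, and $\gamma$ takes values in $[1/4,3/4]^{\mathbb W}$. The *risk* of an estimator $\tilde\theta$ is $\mathbb E\|\tilde\theta-\theta\|_\omega^2$. The estimator may know $q$, $\gamma$, $\mathcal T$, the covariate distribution, and the error bounds.

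This is the structure-agnostic formulation of Balakrishnan, Kennedy, and Wasserman (2023); see also Jin, Mackey, and Syrgkanis (2025). The lower bounds use the familiar device of perturbing both nuisance functions with shared random signs (Robins, Tchetgen Tchetgen, Li, and van der Vaart, 2009). The following version allows the loss itself to depend on the perturbation.

**Proposition 5.1 (Hidden Labels).** *Let $\xi$ be a fair binary label. For each of two hypotheses $j$, let $(p^{j,\xi},\mu^{j,\xi})$ specify propensity scores and Bernoulli outcome means as functions of $x$. Suppose that $\kappa'\mu^{j,\xi}=\theta^j$ does not depend on $\xi$. Suppose also that the law of $(Y,X,W)$ averaged over $\xi$ is the same law $\bar P$ under both hypotheses.*

*Consider all distributions obtained by choosing $j$ and a measurable labeling $x\mapsto\xi(x)$. The supremum of the risk of any $\tilde\theta$ over these distributions is at least*
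$$\frac12\sum_j\bar{\mathbb E}\big[\omega^j(X_0)\,(\tilde\theta(X_0)-\theta^j(X_0))^2\big],\qquad\omega^j=\mathbb E_\xi[\omega_{p^{j,\xi}}].$$
*Under $\bar{\mathbb E}$, the sample is drawn from $\bar P$, and $X_0$ is an independent covariate draw.*

*Proof.* Take nested partitions of the covariate space into $2^i$ equally likely cells. Draw $j$ and the labels of the cells independently and uniformly. The supremum of the risk is at least its average. Write the norm as an expectation over $X_0$, and retain only the event that $X_0,\dots,X_n$ lie in distinct cells. Conditional on such covariates, their labels are independent. The treatments and outcomes then have their conditional law under $\bar P$, and the weight at $X_0$ is independent of them with mean $\omega^j(X_0)$. The retained events increase to an event of probability one as $i\to\infty$. Monotone convergence gives the result. ∎

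The first optimality result holds separately for every fitted propensity score, however extreme, and every spatial pattern of errors.

**Theorem 5.1 (Minimax Risk at Every Pattern of Overlap).** *Fix $q$, $N\ge2$, and measurable functions $\bar a,\bar b$ with values in $[0,1]$. Let $\mathcal P(\mathcal T)$ contain the distributions with $\theta\in\mathcal T$, $a_2\le\bar a$, and $\max_{w\in S}|\delta_w|\le\bar b$. Put*
$$\mathcal R=\mathbb E[\bar a^2\bar b^2]+\min\Big\{\frac{\log N}n,\ \mathbb E[\omega_q\bar b^2]\Big\}.$$
*For every $\mathcal T$ with $|\mathcal T|\le N$, the TSA with uniform $\pi$ has risk at most $CK^2(\mathcal R+1/n)$ on $\mathcal P(\mathcal T)$. For some such $\mathcal T$, every estimator has worst-case risk at least $cK^{-3}\mathcal R$ on $\mathcal P(\mathcal T)$.*

*Proof. Upper bound.* By (3.3), $F(\theta)\le CK^2\mathbb E[\bar a^2\bar b^2]$, and $\theta$ has weight at least $1/(3N)$ in the list. Next, (3.2) with $k=2$ implies $\omega_p\le3\omega_q+a_2^2$. Together with (3.1), this gives $F(g)\le CK^2\mathbb E[(\omega_q+\bar a^2)\bar b^2]$, and $g$ has weight $1/3$. Apply Proposition 4.1 to each of these two functions, integrate the tail bounds, and take the smaller result.

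For the lower bound, it suffices to construct one set $\mathcal T$ for each term of $\mathcal R$.

*The product term.* Where $\bar a(x)=0$, use $(p,\mu)=(q,\gamma)$. Elsewhere, let $m=|S|$, and let $\bar p$ be the mixture that gives weight $1-\bar a^2/16$ to $q$ and weight $\bar a^2/16$ to the uniform distribution on $S$. At each $x$, call a treatment in $S$ with the smallest $\bar p_w$ treatment 1, and call another member of $S$ treatment 2. Put
$$y=(\bar a/8)\sqrt{\bar p_1/m}.$$
Since $\bar p_1\ge\bar a^2/(16m)$, we have $y\le\bar p_1/2$. For $j,\xi\in\{-1,1\}$, set
$$p_1=\bar p_1+\xi y,\qquad\mu_1=\gamma_1+\frac{j\bar b}{8\kappa_1}\Big(\xi-\frac y{\bar p_1}\Big),$$
$$p_2=\bar p_2-\xi y,\qquad\mu_2=\gamma_2-\frac{j\bar b}{8\kappa_2}\Big(\xi+\frac y{\bar p_2}\Big).$$
All other treatments keep $(\bar p_w,\gamma_w)$.

Then $|\delta_w|\le3\bar b/16$, so the means lie in $[0,1]$. Since $p_w\ge\bar p_w/2$,
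$$a_2^2\le4\sum_w|\bar p_w-q_w|+8y^2/\bar p_1\le\bar a^2/2+\bar a^2/(8m)\le\bar a^2.$$
Averaging over $\xi$ gives $\mathbb E_\xi[p_w]=\bar p_w$ and $\mathbb E_\xi[p_w\mu_w]=\bar p_w\gamma_w$ under both hypotheses. The contrasts are
$$\theta^j=g-j\,(\bar by/8)(1/\bar p_1+1/\bar p_2),$$
which do not depend on $\xi$. Also $\omega_p\ge\bar p_1/(2K^2)$. With $\mathcal T=\{\theta^{-1},\theta^1\}$, Proposition 5.1 bounds the worst-case risk below by
$$\mathbb E\Big[\mathbb I\{\bar a>0\}\,\frac{\bar p_1}{2K^2}\Big(\frac{\bar by}{8\bar p_1}\Big)^2\Big]=\frac{\mathbb E[\bar a^2\bar b^2]}{8192\,mK^2}.$$
This suffices because $m\le K$.

*The sampling term.* Let $\Gamma=\mathbb E[\omega_q\bar b^2]$, which we may assume positive, and let $d=\lfloor\log_2N\rfloor$. Partition the covariate space into $d$ sets that each contribute $\Gamma/d$ to this expectation. Put $\lambda^2=\min\{1,d/(n\Gamma)\}$. For each $\epsilon\in\{-1,1\}^d$, take $p=q$ and Bernoulli means $\mu=\gamma+\epsilon_i\lambda\bar b\,u/8$ on the $i$th set. There, $\theta=g+\epsilon_i\lambda\bar b/8$. Let $\mathcal T$ contain these $2^d$ functions.

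All means lie in $[1/8,7/8]$. On that interval, the Bernoulli Kullback–Leibler divergence is at most $64/7$ times the squared difference of the means. By (2.2), two sample laws that differ in one sign therefore have divergence at most $4n\lambda^2\Gamma/(7d)\le4/7$. Pinsker's inequality bounds their total variation distance by $0.54$. The average risk over such a pair, restricted to the set where they differ, is thus at least $0.46\lambda^2\Gamma/(64d)$. Averaging over signs and summing over the sets, as in Assouad's lemma, gives the lower bound $\min\{\Gamma,d/n\}/140$. ∎

The next result uses only the observed-data norms of Definition 2.3. It covers all exponents, including pairs that are not conjugate.

**Theorem 5.2 (Minimax Rate for Every Pair of Error Norms).** *Fix $k,\ell\in[2,\infty]$, $A,B\in(0,1]$, and $N\ge2$. Define*
$$\Phi=\begin{cases}A^2B^2,&1/k+1/\ell\le1/2,\\A^2B^2\max\{A^k,B^\ell\}^{\,1-2/k-2/\ell},&1/k+1/\ell>1/2,\end{cases}$$
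*and let $\mathcal R'=\Phi+\min\{(\log N)/n,\,B^2\}$. Consider the distributions with $\theta\in\mathcal T$, $A_k\le A$, and $B_\ell\le B$.*

*(a) For every $q$ and every $\mathcal T$ with $|\mathcal T|\le N$, the TSA with uniform $\pi$ has risk at most $CK^2\{\mathcal R'+\log(3J)/n\}$.*

*(b) If $q$ is uniform on $S$, then for some such $\mathcal T$, every estimator has worst-case risk at least $cK^{-3}\mathcal R'$. This remains true if $p_w\ge1/(2|S|)$ is imposed for all $w\in S$.*

*Proof.* (a) There is a conjugate pair $(k',\ell')$ with $A_{k'}^2B_{\ell'}^2\le\Phi$. If $1/k+1/\ell\le1/2$, keep $k$ and lower $\ell$, which cannot increase $B_\ell$. Otherwise, $k$ and $\ell$ are finite. Since $|\eta_w|,|\delta_w|\le1$,
$$A_{k'}\le A^{k/k'}\quad(k'\ge k),\qquad B_{\ell'}\le B^{\ell/\ell'}\quad(\ell'\ge\ell).$$
If $A^k\le B^\ell$, keep $k$ and raise $\ell$, which gives $A^2(B^\ell)^{1-2/k}=\Phi$. In the opposite case, keep $\ell$ and raise $k$.

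Theorem 4.1 with $t=\theta$ now bounds the risk by $CK^2\{\Phi+\log(3JN)/n\}$. In addition, (2.2) and (3.1) with exponents $(\infty,2)$ give $F(g)\le CK^2B_2^2\le CK^2B^2$. Proposition 4.1 therefore bounds the risk by $CK^2(B^2+1/n)$ as well. The smaller of the two bounds proves (a).

(b) When $q$ is uniform on $S$, both constructions in Theorem 5.1 satisfy $|p_w-q_w|\le\bar a/(8m)$. Hence $p_w\ge1/(2m)$ on $S$, $a_k\le\bar a$, and $b_\ell\le\bar b$.

If $1/k+1/\ell\le1/2$, take $\bar a=A$ and $\bar b=B$. Otherwise, take a set $E$ of probability $\tau=\max\{A^k,B^\ell\}$, and let $\bar a=A\tau^{-1/k}\mathbb I_E$ and $\bar b=B\tau^{-1/\ell}\mathbb I_E$. In each case, the envelopes lie in $[0,1]$, the norm constraints hold, and $\mathbb E[\bar a^2\bar b^2]=\Phi$. The first construction thus gives the lower bound $cK^{-3}\Phi$. The second construction, with $\bar b=B$ and $\omega_q\ge K^{-3}$, gives the remaining term. ∎

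**Remark 5.1.** For a fixed contrast, the two bounds match up to constants and the additive term $\log(3J)/n$. I have not determined whether the factor $\log(3J)$ can be removed. The upper bound allows arbitrary propensity scores, while the lower bound uses nearly balanced ones. Dropping strict overlap therefore does not worsen the worst-case rate in the weighted norm, apart from that term. For $k=\ell=2$, the nuisance cost is $\Phi=\min\{A^2,B^2\}$. By Remark 2.1, the TSA then inherits the better of the excess log loss and the excess prediction loss, without knowing which is better.

Finally, I show that a better loss function or selection rule cannot substitute for enlarging the candidate list.

**Theorem 5.3 (Untruncated Aggregation Loses the Product Rate).** *Consider the CATE of a binary treatment with $q_w=\gamma_w=1/2$. For each $B\in(0,1/2]$, there are two candidates $t^0,t^1$ and a family of distributions, each with*
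$$\theta\in\{t^0,t^1\},\qquad A_2\le B,\qquad B_\infty\le B,$$
*with the following property. For every $n$, any estimator taking values in the linear span of $t^0,t^1,g$ has worst-case risk at least $B^2/72$. The TSA with uniform $\pi$ has risk at most $C\{B^4+\log(3J)/n\}$ on the same family.*

*Proof.* Here $g=0$. Choose disjoint sets $E_0,E_1$ of probability $B^2$ each, and let $E$ be the rest of the covariate space. Put $t^j=B\,\mathbb I_E+\frac12\mathbb I_{E_j}$. Hypothesis $j\in\{0,1\}$ has Bernoulli outcomes and is specified as follows:

- On $E$, let $p=q$, $\mu_0=1/2$, and $\mu_1=1/2+B$.
- On $E_{1-j}$, let $p=q$ and $\mu=\gamma$.
- On $E_j$, the treatment equals a hidden label $\xi\in\{0,1\}$. Let $\mu_\xi=1/2$, and determine the other mean from $\mu_1-\mu_0=1/2$.

Then $\theta=t^j$, and the label-averaged laws of the two hypotheses agree. The fitted regression is exact for the treatments received outside $E$, so $B_\infty\le B$. Also $a_2^2=2/3$ on $E_j$ and $a_2=0$ elsewhere, so $A_2\le B$. The bound for the TSA follows from Theorem 4.1.

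The weight $\omega^j$ equals $1/4$ off $E_j$ and zero on $E_j$. Consider a realized estimate $\lambda_0t^0+\lambda_1t^1$, and put $\lambda=\lambda_0+\lambda_1$. Its weighted squared error, averaged over $j$, is
$$\frac{(1-2B^2)B^2}4(\lambda-1)^2+\frac{B^2}{32}(\lambda_0^2+\lambda_1^2)\ge B^2\Big[\frac{(\lambda-1)^2}8+\frac{\lambda^2}{64}\Big]\ge\frac{B^2}{72}.$$
Proposition 5.1 completes the proof. ∎

**Remark 5.2.** Theorem 5.3 applies to selection, stacking, and Q-aggregation of the given candidates under any loss, including the AIPW, Robinson, and SPW losses. Once propensity scores may vanish, each such procedure can have risk of order $B^2$ at every sample size, where order $B^4$ is attainable in large samples.
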